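# An Exact Recovery Threshold and Class-Independent Sparsity for Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis (LDA) can be implemented by regressing $L$ vectors of class scores on $p$ features under a row sparse penalty. For the penalty induced by the relevance vector machine (RVM), Wu, Wipf and Yun showed that the noiseless problem has a single, maximally sparse stationary point if there are $D\le L$ relevant features with scaled condition number below $N/D$, where $N$ is the sample size. We determine the exact threshold for this conclusion. If any $n$ features are linearly independent, it holds when $D=L$ and the variance inflation factors of the relevant features satisfy $\sum_i\sqrt{v_i}<2n-D$. This admits condition numbers up to roughly $16(n/D)^2$ and is stable under small perturbations. If the inequality is reversed, or if $D>L$, the conclusion fails even when the other features are pure noise: for $n\ge L+2$, with probability tending to one as $p$ grows, there are at least $p^{\,n-L-1-o(1)}$ spurious strict local minima. For penalties of $\ell_q$ type we also reduce the bound on the number of selected features from $NL$ to $N(2-q)/(1-q)$, with an optimal constant.

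## 1 Introduction

LDA classifies a $p$-dimensional observation by first projecting it onto $L$ discriminant directions. Let $X$ be an $N\times p$ design matrix with unit-norm columns $X_i$, and let $Y$ be the $N\times K$ matrix of class indicators. Optimal scoring (Hastie et al., 1994) chooses $\Theta$ so that $Z=Y\Theta\in\mathbb R^{N\times L}$ has orthonormal columns, and obtains the discriminant matrix $B$ by regression. Write $\beta^i$ for the $i$th row of $B$ and $b_i=\|\beta^i\|_2$. Features can then be pruned by solving

$$\min_B\ \tfrac1N\|Z-XB\|_F^2+\lambda\phi(b),\qquad\lambda>0,\tag{1}$$

with $\phi$ concave and non-decreasing. We hold $Z$ fixed, which loses nothing when $L=K-1$ (Wu et al., 2015, Lemma 2).

The group Lasso choice of $\phi$ appears in (Merchante et al., 2012). Wu et al. (2015) instead advocate a penalty derived from the RVM (Tipping, 2001; Wipf et al., 2011),

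$$g_\alpha(B)=\min_{\gamma\ge0}\ \sum_i\frac{b_i^2}{\gamma_i}+L\log|\alpha I+X\Gamma X^\top|,\qquad\Gamma=\operatorname{diag}(\gamma),\tag{2}$$

where $0/0=0$. Their recovery theorem concerns the noiseless problem

$$\min_B\ g_\alpha(B)\quad\text{s.t. }XB=Z,\tag{3}$$

as $\alpha\to0$, which we take to mean for all sufficiently small $\alpha>0$. A feasible point is *stationary* if no feasible direction has a negative one-sided derivative.

Section 2 reviews what is known about (1) and (3). Section 3 gives our main result, the exact threshold at which (3) can acquire spurious stationary points. Section 4 shows that for a broad family of penalties, the number of features selected by (1) is bounded independently of the number of classes. Section 5 compares the bounds numerically. All proofs are in the supplement that follows the references.

## 2 Limitations of Existing Guarantees

### 2.1 Recovery Issues

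Let $B_*$ be a feasible point of (3) with the fewest nonzero rows. Denote its support by $T$, and set $D=|T|$ and $\tilde X=X_T$. The columns of $\tilde X$ are linearly independent, and $D\ge L$ because $Z$ has rank $L$. Let $\kappa$ be the smallest condition number of $E\tilde X^\top\tilde XE$ over positive diagonal $E$. Theorem 3 of (Wu et al., 2015) states that $B_*$ is the only stationary point of (3) if

$$D\le L<N,\qquad\operatorname{spark}[X]=N+1,\qquad\kappa<N/D.\tag{4}$$

Here the spark is the size of the smallest dependent set of columns. (The matrix is printed there as $\tilde X\tilde X^\top$, which is singular, so we read it as the Gram matrix.)

The attraction of (4) is that it ignores correlations among the irrelevant features. However, it does not say whether the restrictions on $\kappa$ and $D$ are needed. In addition, its spark condition cannot hold for centered data with $p\ge N$, since then $\operatorname{rank}[X]\le N-1$.

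Related work does not settle these questions. The earlier analysis in (Wipf & Rao, 2007) assumes that the nonzero rows of $B_*$ are orthogonal. Other sufficient conditions are given in (Wipf et al., 2011) for one response and in (Wipf, 2023) for a variational autoencoder, while (Khanna & Murthy, 2022) treats likelihood maximizers for random Gaussian rows. When $D=L$ the support can also be found by subspace methods (Davies & Eldar, 2012). Modified Bayesian costs that draw on this fact are developed in (Wipf et al., 2015) and (Ye et al., 2015). Our subject is the unmodified problem (3).

### 2.2 Sparsity Issues

For general concave $\phi$, Theorem 2 of (Wu et al., 2015) states that local minima of (1) can be achieved with at most $NL$ nonzero rows. For the group Lasso, bounds of the form $\min\{NL,N^2\}$ are obtained in (Shenouda et al., 2024). That penalty is also tied to optimal experimental design (Sagnol & Pauwels, 2019), where the classical support bound in dimension $r\ge L$ is $rL-L(L-1)/2$ (Chernoff, 1953). All of these have order $NL$, so they allow the model to grow in proportion to the number of classes.

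## 3 Reexamining the RVM for Sparse LDA

Let $n$ be the largest integer such that every $n$ columns of $X$ are independent. Thus $n=\operatorname{spark}[X]-1$, and $n=N-1$ for generic centered data with $p\ge N$. The *variance inflation factor* of a relevant feature is

$$v_i=[(\tilde X^\top\tilde X)^{-1}]_{ii}=1/(1-R_i^2),$$

where $R_i^2$ is the fraction of $\|X_i\|_2^2$ explained by the other relevant features. Define

$$\tau=\begin{cases}\frac12\sum_{i\in T}(1+\sqrt{v_i})&\text{if }D=L,\\ \infty&\text{if }D>L.\end{cases}\tag{5}$$

We show that the threshold lies at $\tau=n$.

### 3.1 Recovery with $\tau<n$

**Theorem 1.** *Let $D=L$. There is an $\alpha_0>0$ such that the following hold for all $0<\alpha<\alpha_0$.*

*(a) The features selected by any stationary point of (3) span a space of dimension at most $\tau$.*

*(b) If $\tau<n$, equivalently $\sum_{i\in T}\sqrt{v_i}<2n-D$, then $B_*$ is the only stationary point of (3).*

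In outline, the optimality conditions for the relevant features alone cap the effective degrees of freedom of the fit at $\tau$. For small $\alpha$, these degrees of freedom are close to the rank of the selected features. Part (a) needs no spark assumption. Part (b) can be compared with (4) as follows.

**Corollary 1.** *Let $D=L<n$ and $\rho=n/D$. Then $\tau<n$ whenever*

$$\kappa<\big(\sqrt\rho+\sqrt{\rho-1}\big)^4.\tag{6}$$

*For even $D$, every $\kappa$ above this bound is attained by some $\tilde X$ with $\tau>n$.*

The right side of (6) is at least $(4\rho-3)^2$, whereas (4) requires $n=N$ and $\kappa<\rho$.

The same threshold suffices for the penalized RVM problem

$$\min_B\ \|Z'-XB\|_F^2+\alpha g_\alpha(B),\tag{7}$$

in which the scores $Z'$ need not have an exact sparse representation.

**Theorem 2.** *Let $\tau<n$, and fix $c\in[0,1)$ with $\big(\frac{1+c}{1-c}\big)^2\tau<n$. For all sufficiently small $\alpha$ and all $Z'$ with $\|Z'-Z\|_2\le c\sqrt{L\alpha}$, problem (7) has exactly one stationary point, and its row support is $T$.*

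Our proofs use only that $Z$ has orthonormal columns. We may therefore take $Z'=Y\Theta$ and let $Z$ be a nearby orthonormal basis for the span of $L$ features. This permits a small within-class variance in those features, which (4) excludes.

### 3.2 Failure with $\tau>n$

Above the threshold, independent noise features already create bad solutions. Call a feasible $B$ a *spurious minimum* if it has $n$ nonzero rows, none of them in $T$, and is a strict local minimizer of (3) for all sufficiently small $\alpha$.

**Theorem 3.** *Let $\tilde X$ have $D$ independent unit columns, and let $Z=\tilde X\tilde B$ have orthonormal columns, where $\tilde B$ has no zero row. Let $V\supset\operatorname{range}[\tilde X]$ be a subspace of dimension $n>D$. Form $X$ by appending $p-D\ge n$ independent columns, uniform on the unit sphere of $V$. Almost surely $\operatorname{spark}[X]=n+1$, and $\tilde B$ padded with zeros is the unique maximally row sparse solution. If $\tau>n$, then:*

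*(a) With positive probability, (3) has a spurious minimum.*

*(b) If also $n\ge L+2$, then for each $\epsilon>0$, the probability that (3) has at least $p^{\,n-L-1-\epsilon}$ spurious minima tends to one as $p\to\infty$ with $\tilde X,Z,V$ fixed.*

For $V=\mathbf 1^\perp$, the appended columns are centered and normalized Gaussian noise. The spurious minima arise from $n$ such columns that lie close to a common hyperplane containing the scores.

For $n\ge L+2$, Theorems 1 and 3 give a zero-one law. The probability of a unique stationary point is one below the threshold and tends to zero above it. In particular, the hypothesis $D\le L$ in (4) cannot be relaxed, and (6) is the best bound in terms of $\kappa$ for even $D$.

## 4 Sparsity Independent of the Number of Classes

When $D>L$, spurious minima must be expected, and it is natural to ask how many features an arbitrary local minimum can retain. For $0<q<1$, consider penalties

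$$\phi(b)=\psi(b_1^q,\dots,b_p^q),\tag{8}$$

where $\psi:\mathbb R_+^p\to\mathbb R$ is concave and strictly increasing in each argument. This family contains the $\ell_q$ penalty $\sum_ib_i^q$ of (Cotter et al., 2005), its weighted versions, $\sum_i\log(\epsilon+b_i^q)$, and non-separable penalties.

**Theorem 4.** *(a) For any $X,Z,\lambda$ and any $\phi$ of the form (8), every local minimizer of (1) has at most*

$$\frac{2-q}{1-q}\operatorname{rank}[X]$$

*nonzero rows.*

*(b) No smaller constant is valid for all $L$. Specifically, let $s\le t\le L$ and $h$ be positive integers with $t/s<(2-q)/(1-q)$. There are a design of rank $L+sh$ and a weighted $\ell_q$ penalty for which (1) has a local minimizer with $L+th$ nonzero rows for all small $\lambda$.*

For example, $q=1/2$ gives at most $3N$ features for any number of classes. Part (a) also covers joint local minimizers over $B$ and $\Theta$.

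Second-order conditions have been used to bound supports for a single response (Chen et al., 2010). With several responses the penalty curves upward in directions that rotate a row, so the selected features can be linearly dependent. Our argument shows that each of them must still have weighted leverage at least $(1-q)/(2-q)$.

## 5 Numerical Comparisons

Table 1 evaluates the bounds at the dimensions of the three gene datasets used in (Wu et al., 2015). It compares formulas only, and we do not claim that the recovery hypotheses hold for these data. At $q=1/2$ the feature bound gives a real gain once $L>3$.

**Table 1:** Admissible condition numbers (rounded) and feature counts, for $D=L=K-1$ and $n=\operatorname{rank}[X]=N-1$.

| $N$ | $K$ | $\kappa$ in (4) | $\kappa$ in (6) | $NL$ | Theorem 4, $q=1/2$ |
|---|---|---|---|---|---|
| 198 | 14 | 15.2 | 3434 | 2574 | 591 |
| 86 | 5 | 21.5 | 6887 | 344 | 255 |
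| 180 | 4 | 60.0 | 56009 | 540 | 537 |

## 6 Conclusion

The variance inflation factors of the relevant features determine when row sparse RVM scoring is guaranteed a single stationary point. The threshold is the same for adversarial irrelevant features and, when $n\ge L+2$, for a large number of random ones. For penalties of $\ell_q$ type, every local minimum uses $O(N)$ features regardless of the number of classes. We have not decided the equality case $\tau=n$. Also, although the threshold involves the irrelevant features only through $n$, how small $\alpha$ must be depends on all of $X$.

## Supplement: Proofs

### A Preliminaries

We use three known facts. The first is from (Stewart, 1989), and the others can be found in (Horn & Johnson, 2013).

- **(F1)** Fix a subspace of $\mathbb R^d$. The projection onto it that is orthogonal for the inner product $y^\top\Gamma y'$ has Euclidean norm bounded uniformly over positive diagonal $\Gamma$.
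- **(F2)** If $G\succeq0$ is $d\times d$ with integer trace $t\ge d$, then $G=U^\top U$ for some $U\in\mathbb R^{t\times d}$ with unit rows. This is the Schur–Horn theorem for the diagonal $(1,\dots,1)$.
- **(F3)** If $A\succ0$ has condition number $\kappa$, then $A_{ii}(A^{-1})_{ii}\le(\kappa+1)^2/(4\kappa)$. This is Kantorovich's inequality.

Rescaling $\gamma$ by $L$ in (2) and renaming $L\alpha$ as $\alpha$, we may replace $g_\alpha$ in both (3) and (7) by

$$g(b)=\min_{\gamma\ge0}\ \sum_ib_i^2/\gamma_i+\log|\Sigma|,\qquad\Sigma=\alpha I+C,\quad C=X\Gamma X^\top.$$

The hypothesis of Theorem 2 becomes $\|Z'-Z\|_2\le c\sqrt\alpha$. Put $w_i=(X_i^\top\Sigma^{-1}X_i)^{1/2}>0$. Since $\Sigma\succeq\gamma_iX_iX_i^\top$, we have $\gamma_iw_i^2\le1$.

For any column $X_i\in\operatorname{range}[Z]$, write $X_i=Za_i$, so that $\|a_i\|=1$. If $D=L$, the nonzero rows of $B_*$ form the inverse of the matrix $[a_i]_{i\in T}$, whose Gram matrix is $\tilde X^\top\tilde X$. Hence for $i,j\in T$,

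$$\sum_{i\in T}a_i\beta_*^i=I,\qquad\beta_*^ia_j=\delta_{ij},\qquad\|\beta_*^i\|=\sqrt{v_i}.\tag{9}$$

The next lemma records the reweighting description of the RVM (Wipf & Nagarajan, 2010) in the form we need.

**Lemma 1.** *The function $g$ is coercive. Its minimizing $\gamma$ is unique, continuous in $b$, and characterized by $b_i=\gamma_iw_i$ for all $i$. Moreover, on $\mathbb R_+^p$,*

$$g(b')=g(b)+2w^\top(b'-b)+o(\|b'-b\|).$$

*Proof.* The bound $\log|\Sigma|\ge\log(\alpha+\gamma_i)+(N-1)\log\alpha$ gives coercivity, as well as existence and local boundedness of minimizers. At a minimizer, $\gamma_i=0$ exactly when $b_i=0$. The objective is strictly convex in the logarithms of the remaining $\gamma_i$, because $|\Sigma|$ is a polynomial in $\gamma$ with non-negative coefficients. Its critical point equations are $b_i=\gamma_iw_i$. Uniqueness and local boundedness then give continuity.

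Bound $\log|\Sigma|$ above by its tangent at $\gamma$, whose slopes are $w_i^2$, and evaluate at $\gamma_i'=b_i'/w_i$. This gives $g(b')\le g(b)+2w^\top(b'-b)$. Exchanging $b$ and $b'$ and using continuity of $w$ proves the expansion. ∎

Thus $g$ has the same directional derivatives in $B$ as the convex function $2\sum_iw_i\|\beta^i\|$ with $w$ frozen. A feasible $B$ is therefore stationary for (3) exactly when some $\Lambda\in\mathbb R^{N\times L}$ satisfies

$$B=\Gamma X^\top\Lambda,\qquad\|\Lambda^\top X_i\|\le w_i\ \text{ for all }i,\ \text{ with equality if }\gamma_i>0.\tag{10}$$

For (7), the same conditions hold with multiplier $(Z'-XB)/\alpha$, which then equals $\Sigma^{-1}Z'$. By coercivity, both problems have a global minimizer and hence a stationary point.

### B Proofs for Section 3.1

Constants in $O(\cdot)$ depend only on $X$, $Z$ and $c$.

**Lemma 2.** *Let $D=L$, $c\in[0,1)$ and $\mu\in\{0,\alpha\}$. Suppose $\gamma\ge0$ has support $S$, and $\Lambda$ satisfies $(\mu I+C)\Lambda=Z$ together with*

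$$\|\Lambda^\top X_i\|\le(1+c)w_i\quad(i\in T),\qquad\|\Lambda^\top X_i\|\ge(1-c)w_i\quad(i\in S).$$

*Then $w_i=O(1)$ for $i\in S$, and $\Lambda=O(1)$ if $\mu=\alpha$. Furthermore,*

$$\operatorname{rank}[X_S]-O(\alpha)\le\sum_{i\in S}\gamma_iw_i^2\le\Big(\frac{1+c}{1-c}\Big)^2\tau.\tag{11}$$

*Proof.* Let $C_\mu=\mu I+C$ and $G=Z^\top\Lambda=\Lambda^\top C_\mu\Lambda\succeq0$. The matrices $C_\mu\preceq\Sigma$ commute, so

$$Z^\top\Sigma^{-1}Z=\Lambda^\top C_\mu\Sigma^{-1}C_\mu\Lambda\preceq G.$$

Put $h=(1+c)^2$. For $i\in T$ we have $\Lambda^\top X_i=Ga_i$, and hence $\|Ga_i\|^2\le h\,a_i^\top Ga_i$. Equivalently, $\|(2G-hI)a_i\|\le h$. By (9),

$$\operatorname{tr}(2G-hI)=\sum_{i\in T}\beta_*^i(2G-hI)a_i\le h\sum_{i\in T}\sqrt{v_i}.$$

Thus $\operatorname{tr}G\le h\tau$. The upper bound in (11) follows from

$$(1-c)^2\sum_{i\in S}\gamma_iw_i^2\le\operatorname{tr}(\Lambda^\top C\Lambda)\le\operatorname{tr}G.$$

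Next let $H=X_S$ if $\mu=0$, and $H=[X_S,I]$ if $\mu=\alpha$. Then $C_\mu=H\hat\Gamma H^\top$ for a positive diagonal $\hat\Gamma$. With $P=I-ZZ^\top$,

$$H^\top\Lambda=H^\top ZG+H^\top P\Lambda,\qquad(H^\top P)^\top\hat\Gamma(H^\top\Lambda)=PZ=0.$$

So $H^\top\Lambda$ is the residual of $H^\top ZG$ after $\hat\Gamma$-orthogonal projection onto $\operatorname{range}[H^\top P]$. There are finitely many $S$ and $G=O(1)$, so (F1) gives $H^\top\Lambda=O(1)$. This proves the claims about $w_i$ and $\Lambda$.

Finally, let $P_S$ be the orthogonal projection onto $\operatorname{range}[X_S]$, and let $\sigma_S$ be the smallest positive singular value of $X_S$ (the case $S=\emptyset$ is trivial). Then $\sigma_S^2\operatorname{tr}(P_S\Sigma^{-1})\le\sum_{i\in S}w_i^2=O(1)$. The lower bound in (11) follows from

$$\sum_{i\in S}\gamma_iw_i^2=\operatorname{tr}(C\Sigma^{-1})=\operatorname{rank}[X_S]-\alpha\operatorname{tr}(P_S\Sigma^{-1}).\qquad∎$$

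**Proof of Theorem 1.** By (10), any stationary point satisfies the hypotheses of Lemma 2 with $c=\mu=0$. Hence $\operatorname{rank}[X_S]\le\tau+O(\alpha)$. The rank is an integer, which gives (a) for small $\alpha$.

If $\tau<n$, then $\operatorname{range}[X_S]$ has dimension less than $n$. By the definition of $n$, the columns of $X$ that it contains are independent. It contains $\operatorname{range}[Z]=\operatorname{range}[X_T]$, so $X_{S\cup T}$ has independent columns. Now $X(B-B_*)=0$ forces $B=B_*$. ∎

**Proof of Corollary 1.** For $A=E\tilde X^\top\tilde XE$ we have $A_{ii}(A^{-1})_{ii}=v_i$. Thus (F3) gives

$$\tau\le\tfrac D4\big(\kappa^{1/4}+\kappa^{-1/4}\big)^2.$$

The right side increases for $\kappa\ge1$ and equals $n$ at the bound in (6). For even $D$, take a Gram matrix made of $2\times2$ diagonal blocks with unit diagonal and off-diagonal entry $(\kappa-1)/(\kappa+1)$. Its condition number is $\kappa$, and every $v_i$ equals $(\kappa+1)^2/(4\kappa)$. By (F3) no rescaling lowers the condition number, and the displayed bound is an equality. ∎

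**Proof of Theorem 2.** Let $B$ be stationary, with multiplier $\Lambda'=\Sigma^{-1}Z'$, and put $\Lambda=\Sigma^{-1}Z$. Then

$$\|(\Lambda'-\Lambda)^\top X_i\|\le\|Z'-Z\|_2\,\alpha^{-1/2}w_i\le cw_i.$$

So Lemma 2 applies with $\mu=\alpha$, and $\operatorname{rank}[X_S]<n$ for small $\alpha$. Also $Z-C\Lambda=\alpha\Lambda=O(\alpha)$. As there are finitely many $S$, this forces $\operatorname{range}[Z]\subset\operatorname{range}[X_S]$ for small $\alpha$. As above, $X_{S\cup T}$ has independent columns, so $T\subset S$. Since $\gamma_iw_i^2\le1$, (11) now gives

$$\gamma_iw_i^2=1-O(\alpha)\qquad(i\in S).\tag{12}$$

The matrix $B_0=\Gamma X^\top\Lambda$ is supported on $S$ and has $XB_0=Z+O(\alpha)$. Hence $B_0=B_*+O(\alpha)$. An index $i\in S\setminus T$ would satisfy $(1-c)\gamma_iw_i^2\le w_i\|\beta_0^i\|=O(\alpha)$, contradicting (12). Thus $S=T$.

For uniqueness, note that $XB=Z'-\alpha\Lambda'=Z+O(\sqrt\alpha)$, so $B=B_*+O(\sqrt\alpha)$. By (9) and (12),

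$$\gamma_i=b_i^2/(\gamma_iw_i^2)=v_i+O(\sqrt\alpha)\qquad(i\in T).$$

By (10), $\gamma_T$ is a critical point of $\log|\Sigma|+\operatorname{tr}(Z'^\top\Sigma^{-1}Z')$. With $A=(\tilde X^\top\tilde X)^{-1}$ and $\hat B=\tilde X^+Z'$, this function equals, up to a constant,

$$\log|\Gamma_T+\alpha A|+\operatorname{tr}\big(\hat B^\top(\Gamma_T+\alpha A)^{-1}\hat B\big).$$

Near $\gamma_T=v$, its Hessian converges uniformly as $\alpha\to0$ to that of $\sum_i(\log\gamma_i+v_i/\gamma_i)$, which is $\operatorname{diag}(v_i^{-2})$ at $v$. For small $\alpha$ it is therefore strictly convex on a fixed ball about $v$. This determines $\gamma$, and hence $B=\Gamma X^\top\Sigma^{-1}Z'$. ∎

### C Proof of Theorem 3

Almost surely any $n$ columns are independent. Consider a set $S$ with $|S|\le D$ and $S\ne T$. Some column $z$ of $Z$ lies outside $\operatorname{range}[X_{S\cap T}]$, because $\tilde B$ has no zero row. As $|S|+1\le n$, the columns of $[z,X_S]$ are almost surely independent, so $S$ supports no feasible point. This proves the first assertion.

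Let $W$ be a basis of $V$, write $Z=WU$, and suppose that the rows $u^j$ of $U$ are nonzero. For $x=Wy$ define

$$Q_W(x)=\sum_j\frac{y_j^2}{\|u^j\|^2}-\Big\|\sum_j\frac{y_ju^j}{\|u^j\|^2}\Big\|^2.$$

This form is unchanged by rescaling the columns of $W$. Moreover, $Q_{FW}(Fx)=Q_W(x)$ for every invertible map $F$ of $V$ with $FZ=Z$.

**Lemma 3.** *If $W$ consists of columns of $X$ and $Q_W(X_i)>0$ for all other columns, then the feasible point supported on $W$ is a strict local minimizer of (3) for all small $\alpha$.*

*Proof.* Let $S$ index $W$. For $j\in S$, we have $b_j^2=\gamma_j(\gamma_jw_j^2)\le\gamma_j$. Thus $C\succeq\sigma I$ on $V$ for some $\sigma>0$ independent of $\alpha$, and $\Sigma\preceq(1+\alpha/\sigma)C$ on $V$. Since $X_j^\top C^+X_j=1/\gamma_j$, it follows that $\gamma_jw_j^2\to1$ and $\gamma_j\to b_j^2$ as $\alpha\to0$.

The multiplier $\Lambda=C^+Z$ satisfies $B=\Gamma X^\top\Lambda$, and $w_i^2-\|\Lambda^\top X_i\|^2\to Q_W(X_i)$. For small $\alpha$, (10) therefore holds with strict inequality off $S$. If $X\Delta=0$ and $\Delta$ has rows $\delta^i$, then convexity of the norm and $\langle X^\top\Lambda,\Delta\rangle=0$ give

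$$\sum_iw_i\big(\|\beta^i+\delta^i\|-\|\beta^i\|\big)\ge\sum_{i\notin S}\big(w_i-\|\Lambda^\top X_i\|\big)\|\delta^i\|.$$

The right side is at least a positive multiple of $\|\Delta\|_F$, because $W$ is a basis. Lemma 1 completes the proof. ∎

**Step 1: A model configuration.** Let $J=\{i\in T:X_i\in\operatorname{range}[Z]\}$. We first find $M\succeq0$ with $\operatorname{tr}M=2n-L$ and $\|Ma_i\|<1$ for $i\in J$.

If $D=L$, let $M_0=\sum_{i\in T}\beta_*^{i\top}\beta_*^i/\|\beta_*^i\|$. By (9), $\|M_0a_i\|=1$ and $\operatorname{tr}M_0=2\tau-L>2n-L$, so we can scale $M_0$ down. If $D>L$, then $|J|<L$, since otherwise $X_J$ would span $\operatorname{range}[Z]$ and $\tilde B$ would have a zero row. In this case take $M=(2n-L)ee^\top$, where $e$ is a unit vector orthogonal to all $a_i$ with $i\in J$.

By (F2), $G=(I+M)/2$ equals $U^\top U$ for some $U\in\mathbb R^{n\times L}$ with unit rows and rank $L$. Choose unit vectors $y_0\in\ker U^\top$ and $u\in V_0:=V\cap\operatorname{range}[Z]^\perp$. There is a basis $W^\circ$ of $V$ with $W^\circ U=Z$ and $W^\circ y_0=u$. It satisfies

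$$Q_{W^\circ}(u)=1,\qquad Q_{W^\circ}(X_i)=a_i^\top(G-G^2)a_i=\tfrac14\big(1-\|Ma_i\|^2\big)>0\quad(i\in J).$$

By continuity, there are $\eta>0$ and disjoint closed balls $O_1,\dots,O_n\subset V$ about the columns of $W^\circ$ with the following property. Every $W\in\prod_jO_j$ is a basis for which $Q_W$ is defined, and $Q_W$ is positive at each $X_i$ with $i\in J$ and on the cone

$$\mathcal K_u=\{x\in V\setminus\{0\}:\|x-uu^\top x\|\le\eta|u^\top x|\}.$$

Put $A_u=(V\setminus\mathcal K_u)\cup\bigcup_jO_j$. For every other unit vector in $V_0$, transport this configuration by an orthogonal map of $V$ that fixes $Z$. All constants and Gaussian probabilities below are then independent of $u$.

**Step 2: An event that yields a spurious minimum.** The criterion of Lemma 3 does not depend on column scales. We may therefore check it on standard Gaussian vectors $\xi_1,\dots,\xi_m$ in $V$, $m=p-D$, whose normalizations are the appended columns. Take $u$ with $u^\top X_i\ne0$ for all $i\in T\setminus J$, which excludes only finitely many proper subspaces of $V_0$. For $0<\delta<1$ let

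$$F_u=I-(1-\delta)uu^\top.$$

Then $F_uZ=Z$. For $i\in T\setminus J$ we have $F_u^{-1}X_i\in\mathcal K_u$ once $\delta\le\eta|u^\top X_i|$, which we assume.

Let $\mathcal E_u$ be the event that exactly $n$ of the $\xi_l$ lie in $F_uA_u$, one in each $F_uO_j$. On this event they form a basis $F_uW$ with $W\in\prod_jO_j$. Every other column $x$ is either some $X_i$ with $i\in J$, which $F_u$ fixes, or satisfies $F_u^{-1}x\in\mathcal K_u$. In both cases

$$Q_{F_uW}(x)=Q_W(F_u^{-1}x)>0,$$

so Lemma 3 yields a spurious minimum. The sets $F_uO_j$ and $V\setminus F_uA_u$ have nonempty interior, so $\Pr(\mathcal E_u)>0$. This proves (a).

**Step 3: Many such events occur.** Set $\delta=1/m$, and let $\varphi$ be the standard Gaussian density on $V$. Writing $x=x'+tu$ with $x'\perp u$, monotone convergence gives, for measurable $A\subset V$,

$$m\Pr(\xi_1\in F_uA)=\int_A\varphi(x'+tu/m)\,dx'dt\ \longrightarrow\ \nu(A):=\int_A\varphi(x')\,dx'dt.$$

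Here $\nu(O_j)>0$. Also $\nu(A_u)<\infty$, because $|t|\le\|x'\|/\eta$ outside $\mathcal K_u$. The multinomial formula gives

$$\Pr(\mathcal E_u)=\frac{m!}{(m-n)!}\,\big(1-\Pr(\xi_1\in F_uA_u)\big)^{m-n}\prod_j\Pr(\xi_1\in F_uO_j)\ \longrightarrow\ \pi_0,$$

where $\pi_0=e^{-\nu(A_u)}\prod_j\nu(O_j)>0$.

Fix $\theta\in(0,1)$ and a closed cap of the unit sphere of $V_0$ on which all $|u^\top X_i|$, $i\in T\setminus J$, are bounded away from zero. For large $m$, Step 2 applies throughout the cap. The cap has dimension $n-L-1\ge1$. It therefore contains a set $\mathcal U$ of at least a constant times $m^{\theta(n-L-1)}$ points whose pairwise angles have sine at least $m^{-\theta}$.

Take distinct $u,u'\in\mathcal U$. Points of $F_uA_u$ satisfy $|u^\top x|=O((1+\|x\|)/m)$. The pair $(u^\top\xi_1,u'^\top\xi_1)$ has density at most $m^\theta$, and $\Pr(\|\xi_1\|>\log m)=o(1/m)$. Consequently, uniformly over pairs,

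$$\Pr(\xi_1\in F_uA_u\cap F_{u'}A_{u'})\le o(1/m)+O(m^{\theta-2}\log^2m)=o(1/m).$$

With probability $1-o(1)$, no $\xi_l$ lies in this intersection. Removing it makes the $2n$ cells disjoint and changes each cell probability by $o(1/m)$. The multinomial formula then gives $\Pr(\mathcal E_u\cap\mathcal E_{u'})\to\pi_0^2$, uniformly over pairs. By Chebyshev's inequality, at least $\pi_0|\mathcal U|/2$ of the events occur with probability tending to one.

It remains to check that these events give different bases. If $\hat W=F_uW$ arises from $\mathcal E_u$, then

$$\|\hat W^\top u'\|\ge\sigma_{\min}(W)\,\|F_uu'\|\ge\sigma_{\min}(W)\,m^{-\theta},$$

and $\sigma_{\min}(W)$ is bounded below by compactness. A basis arising from $\mathcal E_{u'}$ instead has $\|\hat W^\top u'\|=O(1/m)$. So for large $m$ the spurious minima are distinct. Taking $\theta$ close to one proves (b). ∎

### D Proof of Theorem 4

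**(a)** Let $B\ne0$ be a local minimizer with support $S$. The restriction of $\psi$ to the coordinates in $S$ has a supergradient $\omega$ at the interior point $(b_i^q)_{i\in S}$. Strict monotonicity gives $\omega_i>0$. By the supergradient inequality, $B_S$ locally minimizes $\sum_{i\in S}\omega_i\|\beta^i\|^q$ among matrices with the same fit $X_SB_S$.

Put $u^i=\beta^i/b_i$. The Hessian of the $i$th term is

$$d_i\big(I-(2-q)u^{i\top}u^i\big),\qquad d_i=q\omega_ib_i^{q-2}.$$

With $E=\operatorname{diag}(d_i^{-1/2})$, the second-order necessary condition becomes

$$\|\Delta\|_F^2-(2-q)\sum_{i\in S}\langle\delta^i,u^i\rangle^2\ge0\qquad\text{whenever }X_SE\Delta=0,\tag{13}$$

where $\delta^i$ are the rows of $\Delta$. Let $\Pi$ be the orthogonal projection onto the row space of $X_SE$. For $j\in S$, take $\Delta=(I-\Pi)e_ju^j$. Then $\|\Delta\|_F^2=\langle\delta^j,u^j\rangle=1-\Pi_{jj}$. Keeping only the $j$th term of the sum in (13) gives

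$$1-\Pi_{jj}\ge(2-q)(1-\Pi_{jj})^2,$$

so $\Pi_{jj}\ge(1-q)/(2-q)$. Summing over $j$ and using $\operatorname{tr}\Pi=\operatorname{rank}[X_S]$ proves (a).

**(b)** By (F2) there is a matrix $R\in\mathbb R^{s\times t}$ with $RR^\top=I$ whose columns $R_j$ have squared norm $s/t$. Define $\Xi_\epsilon$ to have the following columns in $\mathbb R^L\oplus(\mathbb R^s)^h$:

- the $L$ vectors $(e_a,0)$ for $a\le L$;
- for each of the $h$ blocks and each $j\le t$, the vector with first part $\epsilon e_j$, with $R_j$ in that block, and with zeros elsewhere.

This matrix has full row rank $r=L+sh$ for every $\epsilon\ge0$. For $\epsilon>0$, let $B$ be the transpose of its first $L$ rows. All $L+th$ rows of $B$ are nonzero. Take $\phi=\sum_i\omega_i\|\beta^i\|^q$ with the fixed weights $\omega_i=b_i^{2-q}/q$. The gradient of $\phi$ at $B$ is $B$ itself, which is orthogonal to every $\Delta$ with $\Xi_\epsilon\Delta=0$. The Hessian is the quadratic form in (13), where the $u^i$ are coordinate vectors that do not depend on $\epsilon$.

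Suppose $\Xi_0\Delta=0$. The first $L$ rows of $\Delta$ vanish, and within each block every column of $\Delta$ lies in $\ker R$. The sum in (13) involves at most one entry of each such column. The square of that entry is at most $1-s/t$ times the squared norm of the column. The form is therefore at least

$$\big[1-(2-q)(1-s/t)\big]\|\Delta\|_F^2,$$

and the bracket is positive by hypothesis. Since $\ker\Xi_\epsilon$ varies continuously, the form remains positive definite there for a small fixed $\epsilon>0$. Thus $B$ is a strict local minimizer of $\phi$ among matrices with the same fit.

The matrix $\Xi_\epsilon B$ has rank $L$. For $N>r$ and centered scores $Z$, choose an injective linear map $F:\mathbb R^r\to\mathbf 1^\perp$ with $F\Xi_\epsilon B=Z$, and set $X=F\Xi_\epsilon$. Normalizing the columns only rescales the rows of $B$ and the weights $\omega_i$.

Finally, take a closed ball about $B$ on which no row vanishes and on which $B$ is the unique minimizer of $\phi$ subject to the fit being $Z$. Let $B_\lambda$ minimize (1) over this ball. Comparison with $B$ shows that every limit point of $B_\lambda$ as $\lambda\to0$ has fit $Z$ and penalty no larger than that of $B$. Hence $B_\lambda\to B$. For small $\lambda$ it is interior to the ball, and so it is a local minimizer of (1) with $L+th$ nonzero rows. Letting $h\to\infty$, and then letting $t/s$ increase to $(2-q)/(1-q)$ with $L=t$, shows that the constant is optimal. ∎
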